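\documentclass{article}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage[margin=1.0in]{geometry}

\newtheorem{mypro}{Proposition}
\newtheorem{mytho}{Theorem}
\newtheorem{mylem}{Lemma}

\def\bE{{\mathbb{E}}}
\def\bP{{\mathbb{P}}}
\def\eps{\varepsilon}
\def\calB{{\cal B}}
\def\calG{{\cal G}}
\def\calR{{\cal R}}
\def\calT{{\cal T}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\var}{Var}

\title{Sparse sub-sampling and nonparametric identification\\
of reversible stochastic volatility models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how sparsely an asset price can be sub-sampled from a time grid if its continuous-time law is to remain recoverable. The price is driven by an unobservable, stationary, reversible Markov factor with a spectral gap. The dimension of the factor and the leverage are arbitrary, and jumps are allowed. We assume that the expected rate of return is bounded above, and we impose a mild condition on large downward jumps.

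Let $N(k)$ be the number of pairs of observation dates at distance $k$. A scheme with nondecreasing gaps identifies the law of the price if and only if $\sum\{1/k : N(k)\geq e^{\tau k}\}=\infty$ for every $\tau>0$. For arbitrary schemes, the same condition characterizes identification of the return distributions at all horizons. The proof provides explicit consistent estimators based on empirical moments.

The sampling frequency may therefore tend to zero. With gaps $\lceil(\log n)^\alpha\rceil$, every model in the class is identified if $\alpha<1$. If $\alpha\geq1$, a Heston model with fast enough mean reversion cannot be consistently distinguished from a two-factor Heston model whose volatility has a different law.
\end{abstract}

\section{Introduction}

Volatility cannot be observed, so its dynamics must be inferred from prices recorded at discrete dates. Azencott, Ren and Timofeyev \cite{ART} study this \emph{indirect observability} problem for the Heston SDEs \cite{Heston}. They compute realized volatilities from $J$ returns in windows of length $\eps$, and sub-sample them with step $\Delta$. They then give conditions, with $\eps\to0$, $\Delta\to0$ and $J\to\infty$, for moment estimators of the three volatility parameters to be consistent. These schemes require a great deal of data, and their simulations suggest that sparser ones would do. We take up the underlying question, with no parametric model: \emph{which sub-sampling schemes retain enough information to recover the dynamics?}

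Discrete data can fail to determine a continuous-time model. This is the aliasing problem \cite{Phillips,HansenSargent}. For a directly observed Markov process, Hansen and Scheinkman \cite{HS} showed that reversibility removes aliasing. Nonparametric estimation of directly observed reversible diffusions at a fixed step is developed in \cite{GHR,Chorowski,Nickl}. For hidden volatility, parametric estimation at a fixed step is treated in \cite{GJL}, and nonparametric estimation with a vanishing step in \cite{CGR}. In all these works the sampling step is fixed or tends to zero.

Here the observation dates $0=t_0<t_1<\cdots$ are integers, and the gaps $g_n=t_n-t_{n-1}$ may tend to infinity. We consider the class $\calR$ of prices driven by a hidden stationary reversible Markov factor with a spectral gap, under an upper bound on the expected return and a condition on large downward jumps. A scheme \emph{identifies the price law} if any two models in $\calR$ with different price laws give mutually singular laws to the data. The price law determines the joint law of the price and its volatility.

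Our main result, Theorem \ref{criterion}, states that a scheme with nondecreasing gaps identifies the price law if and only if
\begin{equation}\label{intro}
\sum_{k\,:\,N(k)\geq e^{\tau k}}\frac1k=\infty\qquad\text{for every }\tau>0,
\end{equation}
where $N(k)$ counts the pairs of dates at distance $k$. For arbitrary gaps, \eqref{intro} is necessary and sufficient for identifying the distribution of the return over every real horizon.

For regularly growing gaps, the criterion reduces to $\liminf g_n/\log n=0$ (Theorem \ref{threshold}). This threshold is already forced by the Heston SDEs. As soon as such a scheme separates one-factor from two-factor Heston models, it identifies every model in $\calR$. For irregular gaps, size alone does not decide the matter: gaps $\lceil(\log n)^{0.99}\rceil$ suffice, whereas some schemes with gaps at most $(\log\log n)^{1+o(1)}$ fail.

The main difficulty is that leverage and jumps destroy the self-adjointness on which the argument of \cite{HS} rests. We get around this by studying the \emph{average} return over a horizon $t$. Its exponential moments turn out to be bounded holomorphic functions of $t$ in a half-plane. The energy estimate behind this fact is of the type used for perturbations of symmetric Markov processes \cite{CFKZ}. Our other tools are classical. They are the link between Blaschke products and M\"untz's condition $\sum1/k=\infty$ (see \cite{Feller,Rudin}), and the exchange of two paths at a meeting time \cite{KM}.

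The models are defined in section \ref{sec:models}, and the analytic continuation is proved in section \ref{sec:analytic}. We construct estimators in section \ref{sec:estim} and establish the criterion in section \ref{sec:criterion}. Section \ref{sec:heston} treats the logarithmic threshold. In section \ref{sec:rv} we show that, in the absence of drift and leverage, realized volatilities with fixed $\eps$ and $J$ can replace the prices. Section \ref{sec:conc} discusses the scope of the results.

\section{Reversible stochastic volatility models}\label{sec:models}

\subsection{Generic models with a reversible factor}

Let $\calG_t$ be a right-continuous filtration. A model consists of two adapted c\`adl\`ag processes: an unobservable factor $X_t$ with values in a Polish space, and a real log-price $\ell_t=\log A_t$ with $\ell_0=0$. Large downward jumps are measured by
$$
\Gamma_t=\sum_{s\leq t}(\Delta\ell_s)^2\,\mathbf 1\{\Delta\ell_s<-1\},\qquad \Delta\ell_s=\ell_s-\ell_{s-}.
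$$
The class $\calR$ consists of all models satisfying the following hypotheses.
\begin{itemize}
\item[(H1)] \emph{Markov structure.} There is a kernel $\bP_x$ such that, for each $s\geq0$, the conditional law of $(X_{s+t},\ell_{s+t}-\ell_s)_{t\geq0}$ given $\calG_s$ is $\bP_{X_s}$.
\item[(H2)] \emph{Reversibility.} For each $t$, the pairs $(X_0,X_t)$ and $(X_t,X_0)$ have the same law. In particular all the $X_t$ have the same law $\psi$.
\item[(H3)] \emph{Bounded expected return.} For some $r\geq0$ and $\beta>0$, the process $e^{-rt}A_t$ is a supermartingale and $\ell_t+\beta\Gamma_t-rt$ is a local supermartingale.
\item[(H4)] \emph{Spectral gap.} For some $\lambda>0$, the semigroup $P_t$ of $X$ satisfies $\|P_tf\|\leq e^{-\lambda t}\|f\|$ for all $f\in L^2(\psi)$ with mean zero.
\end{itemize}
The state space and the constants are unknown and may vary with the model. Only the factor is assumed reversible, and the returns need not be. We write $\langle f,g\rangle=\int\bar fg\,d\psi$.

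\subsection{The Heston SDEs and other examples}

The stationary Heston model is given by
\begin{equation}\label{heston}
dA_t/A_t=\mu\,dt+\sqrt{V_t}\,dZ_t,\qquad
dV_t=\kappa(\theta-V_t)\,dt+\gamma\sqrt{V_t}\,dB_t,
\end{equation}
where $\kappa,\theta,\gamma>0$, the Brownian motions $Z,B$ have correlation $\rho\in(-1,1)$, and $V_0$ has the invariant gamma law. It belongs to $\calR$ with $X=V$ and $\lambda=\kappa$.

More generally, let $dA_t/A_t=\mu(X_t)dt+\sqrt{v(X_t)}\,dZ_t$, where $X$ is a stationary reversible diffusion with a spectral gap. The correlations between $Z$ and the noises driving $X$ may be any functions of $X_t$ for which the joint SDE is well posed. By It\^o's formula, (H3) holds as soon as $\mu$ is bounded above, with no moment condition on $v$. Stationary diffusions on an interval are always reversible, and so are vectors of independent ones. Log-normal volatility and multi-factor Heston models with independent factors are therefore covered.

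One can add jumps of $\ell$ with any locally integrable intensity $\iota(X_t)$ and any law $G$ such that $\int(e^y+y^2)\,G(dy)<\infty$. If $\mu$ still denotes the expected rate of return, the drift of $\ell+\beta\Gamma$ is
$$
\mu-\frac v2-\iota\int\big(e^y-1-y-\beta y^2\mathbf 1\{y<-1\}\big)\,G(dy),
$$
which is at most $\mu$ for small $\beta$. In all these examples $\int_0^tv(X_s)ds$ is the continuous part of the quadratic variation of $\ell$. Hence the law of $A$ determines the joint law of the price and its volatility.

\section{Analytic continuation of the moments of returns}\label{sec:analytic}

For $t>0$ and $p=(p_1,\ldots,p_q)\in(0,1]^q$, define the joint moments
\begin{equation}\label{Phi}
\Phi(t,p)=\bE\prod_{j=1}^q\big(A_{jt}/A_{(j-1)t}\big)^{p_j}.
\end{equation}
They are finite by (H3) and Jensen's inequality. Since $\Phi(t,\cdot)$ is a Laplace transform, its values on any open set determine the law of $(A_t,A_{2t},\ldots,A_{qt})$.

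\subsection{Stopped returns}

For $0<h\leq1$ and $n\geq1$, put
$$
\sigma_n=nh\wedge\inf\{s\geq(n-1)h:\ |\ell_s-\ell_{(n-1)h}|>1\},\qquad
y_n=\ell_{\sigma_n}-\ell_{(n-1)h},\qquad r_h=\frac{e^{rh}-1}{h}.
$$

\begin{mylem}\label{stopped}
Under (H3) there is $\eta\in(0,1/4]$, depending only on $\beta$, such that
\begin{equation}\label{stop1}
\bE[e^{y_1}\mid\calG_0]\leq e^{rh},\qquad
\bE\big[y_1+\eta y_1^2e^{2\eta y_1^+}\mid\calG_0\big]\leq hr_h .
\end{equation}
Moreover, for each $T>0$, almost surely
\begin{equation}\label{stop2}
\lim_{h\to0}\ \max_{nh\leq T}|y_1+\cdots+y_n-\ell_{nh}|=0 .
\end{equation}
\end{mylem}
\begin{proof}
See Appendix \ref{app}.
\end{proof}

\subsection{Continuation to a half-plane}

\begin{mytho}\label{analytic}
Assume (H1)--(H3), and fix $w\in(0,\infty)^q$. The function $F(z)=\Phi(z,w/z)$, defined for real $z>\max_jw_j/\eta$, extends holomorphically to the half-plane $\re z>\max_jw_j/\eta$. On this half-plane,
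$$
|F(z)|\leq e^{r(w_1+\cdots+w_q)} .
$$
\end{mytho}

\begin{proof}
Fix $h$ and write $y=y_1$. For complex $p$ with $0<\re p<1/2$, define
$$
T_pf(x)=\bE_x\big[e^{py}f(X_h)\big].
$$
The Cauchy--Schwarz inequality and \eqref{stop1} give $|T_pf|^2\leq e^{rh}P_h|f|^2$. Thus the $T_p$ are uniformly bounded on $L^2(\psi)$. They depend holomorphically on $p$, by the theorems of Fubini and Morera.

Let $u$ be one of the $w_j$. Take $z$ with $\xi=\re z>u/\eta$, and put $p=u/z$, so that $0<\re p\leq|p|<\eta$. We claim that
\begin{equation}\label{range}
\re\,\langle f,\,z(T_p-I)f\rangle\leq u\,hr_h\|f\|^2\qquad\text{for all }f\in L^2(\psi).
\end{equation}
Set
$$
f_0=f(X_0),\qquad d=f(X_h)-f(X_0),\qquad b=z(e^{py}-1)=u\int_0^ye^{ps}ds .
$$
Exchanging $X_0$ and $X_h$, as (H2) allows, shows that $\bE[\bar f_0d]=-\frac12\bE|d|^2$. Therefore
$$
\langle f,\,z(T_p-I)f\rangle=-\frac z2\,\bE|d|^2+\bE\big[|f_0|^2b\big]+\bE\big[\bar f_0\,d\,b\big].
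$$
All terms are integrable, because $\bE[\,|b|^2\mid\calG_0]$ is bounded. Since $|f_0db|\leq\frac\xi2|d|^2+\frac1{2\xi}|f_0b|^2$, we obtain
\begin{equation}\label{range2}
\re\,\langle f,\,z(T_p-I)f\rangle\leq\bE\Big[|f_0|^2\Big(\re b+\frac{|b|^2}{2\xi}\Big)\Big].
\end{equation}
The integral formula for $b$ gives $|b|\leq u|y|e^{\eta y^+}$ and $|b-uy|\leq\frac12u\eta y^2e^{\eta y^+}$. As $u/\xi<\eta$, it follows that
$$
\re b+\frac{|b|^2}{2\xi}\leq u\big(y+\eta y^2e^{2\eta y^+}\big).
$$
Conditioning on $\calG_0$ in \eqref{range2} and applying \eqref{stop1} proves \eqref{range}.

A bounded operator $G$ with $\re\langle f,Gf\rangle\leq c\|f\|^2$ for all $f$ satisfies $\|e^G\|\leq e^c$. Hence
$$
F_h(z)=\big\langle1,\ e^{G_1(z)}\cdots e^{G_q(z)}1\big\rangle,\qquad G_j(z)=\frac zh\,(T_{w_j/z}-I),
$$
is holomorphic in the half-plane of the theorem, and $|F_h|\leq e^{r_h(w_1+\cdots+w_q)}$ there.

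Now let $z$ be real. Let $0=\nu_0\leq\nu_1\leq\cdots\leq\nu_q$ be independent of the model, with independent Poisson increments of mean $z/h$. Expanding the exponentials and using (H1), we get
$$
F_h(z)=\bE\exp\Big(\sum_{j=1}^q\frac{w_j}{z}\sum_{\nu_{j-1}<n\leq\nu_j}y_n\Big).
$$
By \eqref{stop1}, the variable under the expectation has second moment at most $\bE e^{rh\nu_q}=e^{qzr_h}$. These variables are thus uniformly integrable as $h\to0$. Also $h\nu_j\to jz$ in probability, and $\ell$ has no fixed time of discontinuity, because it is c\`adl\`ag with stationary increments. With \eqref{stop2}, this gives $F_h(z)\to\Phi(z,w/z)$.

By Vitali's theorem, $F_h$ converges on the whole half-plane to a holomorphic function. The bound follows from $r_h\to r$.
\end{proof}

\noindent\textbf{Remark.} The scaling $p=w/z$ is what produces a half-plane. For fixed $p$, the same estimate gives a continuation in $t$ only to a sector of opening less than $\pi$. That would not suffice, since $e^{-cz}\sin\pi z$ is bounded in such a sector for large $c$ and vanishes at every integer.

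\section{Moments based observable estimators}\label{sec:estim}

\subsection{Sub-sampling schemes}

We take the step of the underlying grid as the unit of time. A \emph{scheme} is a deterministic infinite set of integers $\calT=\{0=t_0<t_1<\cdots\}$, with gaps $g_n=t_n-t_{n-1}$. The \emph{data law} of a model is the law of $(A_{t_n})_{n\geq0}$.

The scheme \emph{identifies the price law} if any two models in $\calR$ with different laws of $(A_t)_{t\geq0}$ have mutually singular data laws. It \emph{identifies the marginals} if this holds for any two models in $\calR$ whose laws of $A_t$ differ for some real $t>0$. When two data laws are not mutually singular, no estimator of a quantity on which the two models differ can be consistent under both.

For integers $q,k\geq1$, define the possibly infinite numbers
$$
N_q(k)=\#\{s:\ s,s+k,\ldots,s+qk\in\calT\}
$$
and the condition
$$
\sum_{k\,:\,N_q(k)\geq e^{\tau k}}\frac1k=\infty\qquad\text{for every }\tau>0. \eqno(M_q)
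$$
Thus $N_1=N$, and $(M_1)$ is condition \eqref{intro}.

\subsection{Recovering a short horizon from long ones}

Fix $t>0$ and a finite set $S$ of integers $k\geq2t$. Define
\begin{equation}\label{weights}
H=\sum_{k\in S}\frac1k,\qquad
\calB(z)=\prod_{k\in S}\frac{k-z}{k+z-t},\qquad
c_k=\calB(t)\,\frac{t(2k-t)}{k(k-t)}\prod_{j\in S,\,j\neq k}\frac{j+k-t}{j-k}.
\end{equation}
The following lemma is a quantitative form of the classical Blaschke uniqueness theorem.

\begin{mylem}\label{interp}
Let $F$ be holomorphic and bounded by $M$ in a half-plane $\re z>a$ with $a<t/2$. Then
$$
\Big|F(t)-\sum_{k\in S}c_kF(k)\Big|\leq Me^{-tH},\qquad\text{and}\qquad |c_k|\leq e^{4(H+1)k}.
$$
\end{mylem}

\begin{proof}
In the half-plane $\re z\geq t/2$, the function $tF(z)/\big(z(z-t)\calB(z)\big)$ is $O(|z|^{-2})$ at infinity. Its residues are $F(t)/\calB(t)$ at $t$, and $-c_kF(k)/\calB(t)$ at $k\in S$. On the line $z=t/2+iy$ we have $|\calB(z)|=1$ and $|z(z-t)|=t^2/4+y^2$. So the sum of the residues has modulus at most
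$$
\frac{M}{2\pi}\int_{-\infty}^\infty\frac{t\,dy}{t^2/4+y^2}=M .
$$
Since $0<\calB(t)=\prod_{k\in S}(1-t/k)\leq e^{-tH}$, the first bound follows.

For the second bound, note that $t(2k-t)/(k(k-t))\leq2$. The factors of the product in $c_k$ are bounded in modulus by $(j+k)/|j-k|\geq1$, and
$$
\prod_{1\leq j\leq2k,\ j\neq k}\frac{j+k}{|j-k|}=\frac{(3k)!}{2(k!)^3}\leq\frac{27^k}{2},
\qquad\qquad \frac{j+k}{j-k}\leq e^{4k/j}\quad\text{for }j>2k .
$$
Hence $|c_k|\leq27^ke^{4kH}\leq e^{4(H+1)k}$.
\end{proof}

\subsection{Computation and consistency of the estimators}

Assume $(M_q)$ and fix $t>0$. For each integer $L\geq1$ we can choose a finite set $S_L$ of integers $k\geq\max(L,2t)$ such that
$$
N_q(k)\geq e^{(8L+20)k}\quad\text{for }k\in S_L,\qquad\qquad L\leq\sum_{k\in S_L}\frac1k\leq L+1 .
$$
For $k\in S_L$, let $I_{L,k}$ consist of the first $\lceil e^{(8L+20)k}\rceil$ dates $s$ such that $s,s+k,\ldots,s+qk\in\calT$. Given statistics $U_{s,k}$ attached to these progressions, define
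\begin{equation}\label{estimator}
\hat F_L=\sum_{k\in S_L}\frac{c_k}{|I_{L,k}|}\sum_{s\in I_{L,k}}U_{s,k},
\end{equation}
where the $c_k$ are given by \eqref{weights} with $S=S_L$. Neither the dates nor the weights depend on the model.

\begin{mypro}\label{transfer}
Let $F$ be as in Lemma \ref{interp}. Suppose that $\bE U_{s,k}=F(k)$, and that any average of $U_{s,k}$ over $n$ distinct dates $s$ has variance at most $C_0k/n$. Then there is a constant $C$ such that
$$
\|\hat F_L-F(t)\|_2\leq Ce^{-\min(t,1)L}\qquad\text{for all }L\geq1,
$$
and $\hat F_L\to F(t)$ almost surely.
\end{mypro}

\begin{proof}
By Lemma \ref{interp}, the bias is at most $Me^{-tL}$, and the standard deviation is at most
$$
\sum_{k\geq L}e^{(4L+8)k}\sqrt{C_0k}\;e^{-(4L+10)k}\leq2\sqrt{C_0}\,e^{-L}.
$$
The $L^2$ errors are summable in $L$, which gives almost sure convergence.
\end{proof}

\begin{mytho}\label{consistency}
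Assume $(M_q)$. Fix $t>0$ and $p\in(0,1]^q$, and define $\hat F_L$ by \eqref{estimator} with
$$
U_{s,k}=\prod_{j=1}^q\big(A_{s+jk}/A_{s+(j-1)k}\big)^{tp_j/k}.
$$
Under every model in $\calR$ for which $\max_jp_j<\eta/2$, the estimators $\hat F_L$ converge to $\Phi(t,p)$ in $L^2$ and almost surely. Consequently, two models in $\calR$ with different laws of $(A_t,\ldots,A_{qt})$ have mutually singular data laws.
\end{mytho}

\begin{proof}
By Theorem \ref{analytic} with $w=tp$, the function $F(z)=\Phi(z,tp/z)$ is bounded and holomorphic in a half-plane $\re z>a$ with $a<t/2$. Stationarity gives $\bE U_{s,k}=F(k)$. Since $2w_j/k\leq1$, (H3) and Jensen's inequality give $\bE U_{s,k}^2\leq M^2$, where $M=e^{r(w_1+\cdots+w_q)}$.

Let $\phi(x)=\bE_xU_{0,k}-F(k)$. This function has mean zero and $\|\phi\|\leq M$. For $s'\geq s+qk$, (H1) gives
$$
\bE[U_{s',k}-F(k)\mid\calG_{s+qk}]=P_{s'-s-qk}\,\phi(X_{s+qk}).
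$$
By (H4), the covariance of $U_{s,k}$ and $U_{s',k}$ is therefore at most $M^2e^{-\lambda(|s'-s|-qk)^+}$ for all $s,s'$. An average over $n$ distinct integer dates thus has variance at most $C_0k/n$, with $C_0$ independent of $k$ and $n$. Proposition \ref{transfer} proves the convergence.

If two models have different laws of $(A_t,\ldots,A_{qt})$, their functions $\Phi(t,\cdot)$ differ at some $p$ which is small enough for both. The same estimators then have different almost sure limits under the two models.
\end{proof}

\section{An exact criterion for sub-sampling schemes}\label{sec:criterion}

\subsection{Indistinguishable models}

\begin{mytho}\label{necessity}
Suppose that $(M_1)$ fails. For every $\delta>0$ there are two models in $\calR$ whose laws of $A_t$ differ for every non-integer $t>0$, and whose data laws are within $4\delta$ in total variation.
\end{mytho}

\begin{proof}
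We first describe a family of models. Let $\nu$ be a measure on $[1,\infty)$ with $\int x\,\nu(dx)<\infty$. Particles of type $x$ are born at all real times at Poisson rate $x\,\nu(dx)$, and they die independently at rate $x$. Let $X_t$ be the configuration of types of the living particles, let $\xi_t$ be their number, and put $\ell_t=\xi_t-\xi_0$.

Hypothesis (H1) is clear. The process $X$ is reversible, and $\psi$ is the law of a Poisson configuration with intensity $\nu$. Its semigroup multiplies the kernel of a multiple Poisson integral of order $n$ by $e^{-t(x_1+\cdots+x_n)}$, so (H4) holds with $\lambda=1$. The jumps of $\ell$ are $\pm1$, and the upward ones have constant rate $\int x\,\nu(dx)$. Hence $\Gamma=0$, and (H3) holds with $r=(e-1)\int x\,\nu(dx)$.

The mean number of particles alive at two given times at distance $t$ is
$$
K(t)=\int e^{-xt}\nu(dx),\qquad\text{and}\qquad\var\ell_t=2\big(K(0)-K(t)\big).
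$$
For $0\leq i\leq j$, count the particles alive at $t_i,\ldots,t_j$ and at no other date of $\calT$. These counts determine the data. They are independent Poisson variables with means
$$
K(t_j-t_i)-K(t_{j+1}-t_i)-K(t_j-t_{i-1})+K(t_{j+1}-t_{i-1}),
$$
where the last two terms are omitted when $i=0$. The total variation distance between two Poisson laws is at most the difference of their means. So the data laws associated with two measures $\nu_+,\nu_-$ are at distance at most
\begin{equation}\label{tv}
4\sum_{i\leq j}\big|K_+(t_j-t_i)-K_-(t_j-t_i)\big| .
\end{equation}

Since $(M_1)$ fails, there is $\tau>0$ such that $S=\{k:N_1(k)\geq e^{\tau k}\}$ satisfies $\sum_{k\in S}1/k<\infty$. The function
$$
D(z)=\frac{z}{(z+2)^3}\prod_{k\in S}\frac{k-z}{k+z+2}
$$
is then holomorphic for $\re z>-1$. It vanishes exactly on $S\cup\{0\}$ and satisfies $|D(z)|\leq|z+2|^{-2}$. Laplace inversion along $\re z=-1/2$ gives a real function $f$ with $|f(x)|\leq Ce^{-x/2}$ and
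$$
D(t)=\int_0^\infty e^{-xt}f(x)\,dx\qquad\text{for }t\geq0 .
$$
Take $\nu_\pm(dx)=\delta f^\pm(x-\tau-1)\,dx$ on $[\tau+1,\infty)$, where $f^\pm$ are the positive and negative parts of $f$. Then
$$
K_+(t)-K_-(t)=\delta e^{-(\tau+1)t}D(t).
$$
The two variances of $\ell_t$ therefore differ for every $t>0$ outside $S$. In \eqref{tv}, all terms with $t_j-t_i\in S\cup\{0\}$ vanish. The remaining ones contribute at most
$$
4\delta\sum_{k\geq1,\ k\notin S}N_1(k)e^{-(\tau+1)k}\leq4\delta\sum_{k\geq1}e^{-k}\leq4\delta .
$$
This proves the theorem.
\end{proof}

\subsection{The criterion}

Let $n_g$ be the number of indices $n$ such that $g_n=g$.

\begin{mytho}\label{criterion}
\begin{enumerate}
\item[(a)] A scheme identifies the marginals if and only if it satisfies $(M_1)$.
\item[(b)] A scheme which satisfies $(M_q)$ for every $q$ identifies the price law.
\item[(c)] A scheme with nondecreasing gaps identifies the price law if and only if it satisfies $(M_1)$. It then satisfies $(M_q)$ for every $q$.
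\end{enumerate}
\end{mytho}

\begin{proof}
Part (a) combines Theorem \ref{consistency} for $q=1$ with Theorem \ref{necessity}. Part (b) follows from Theorem \ref{consistency}, because the laws of the vectors $(A_t,\ldots,A_{qt})$, for all $q$ and all rational $t$, determine the law of a c\`adl\`ag process.

For (c), it remains to show that $(M_1)$ implies $(M_q)$. If the gaps are bounded, they are eventually equal to some $g$. Then $N_q(k)=\infty$ for every multiple $k$ of $g$, and $(M_q)$ holds.

Otherwise every $n_g$ is finite. Let $n^*(k)$ be the maximum of $n_g$ over the divisors $g$ of $k$. Consider a pair of dates at distance $k$. Either all the gaps between them equal one divisor of $k$, or the pair encloses a date at which the gap increases to a value at most $k$. There are at most $k$ such dates, and each is enclosed by at most $k$ pairs at distance $k$. On the other hand, for a divisor $g$ of $k$, the run of $n_g$ equal gaps contains at least $n_g-qk$ progressions with $q$ steps of length $k$. Hence
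\begin{equation}\label{counts}
N_1(k)\leq k\,n^*(k)+k^2,\qquad N_q(k)\geq n^*(k)-qk .
\end{equation}
For large $k$, the inequality $N_1(k)\geq e^{2\tau k}$ thus implies $N_q(k)\geq e^{\tau k}$.
\end{proof}

\noindent\textbf{Remarks.} Part (b) covers every scheme which contains an infinite arithmetic progression. This includes sampling at a fixed step, and periodic bursts of observations as in \cite{ART}.

Very slowly growing gaps can fail. Use the gap $2^j$ exactly $\lceil\exp\exp(2^j/j^2)\rceil$ times, for $j=1,2,\ldots$ in turn. Then $g_n\leq(\log\log n)^{1+o(1)}$. By \eqref{counts}, any large $k$ with $N_1(k)\geq e^{2k}$ is a multiple of some $2^j$ for which $k\leq\exp(2^j/j^2)$. The sum of $1/k$ over these $k$ is at most $\sum_j2^{-j}(1+2^j/j^2)<\infty$, so $(M_1)$ fails.

\section{The logarithmic threshold for Heston SDEs}\label{sec:heston}

The models in Theorem \ref{necessity} have price jumps. For logarithmic gaps, identification already fails among continuous Heston-type models.

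\subsection{A two-factor twin of the Heston model}

Let $(\ell^1,V^1)$ and $(\ell^2,V^2)$ be independent stationary Heston models with parameters $(\mu/2,\kappa,\theta/2,\gamma,\rho)$. By the additivity of square-root diffusions \cite{SW}, the sum $(\ell^1+\ell^2,V^1+V^2)$ is the Heston model \eqref{heston}. This remains true for deterministic initial volatilities, as one checks on the drifts and quadratic covariations.

For $0<a<1$, define the \emph{twin} of this model by speeding up one half and slowing down the other:
$$
\tilde\ell_t=\ell^1_{(1+a)t}+\ell^2_{(1-a)t},\qquad
\tilde V_t=(1+a)V^1_{(1+a)t}+(1-a)V^2_{(1-a)t}.
$$
The twin is a two-factor Heston model in $\calR$, with reversion rates $(1\pm a)\kappa$ and squared volatility $\tilde V$. Since $\var\tilde V_t=(1+a^2)\var V_t$, its price law differs from that of \eqref{heston}.

\begin{mytho}\label{twin}
For any scheme, the total variation distance between the data laws of the Heston model and its twin is at most
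$$
\sum_{n\geq1}e^{-\kappa(1-a)g_n/2}.
$$
Whenever this series converges, the two data laws are not mutually singular.
\end{mytho}

\begin{proof}
Consider first a single gap $g$, with initial volatilities $v_1,v_2$. Let
$$
\sigma=\inf\{u\geq0:\ V^1_{ag+u}=V^2_u\},\qquad E=\{\sigma\leq(1-a)g\}.
$$
On $E$, stop the first half at time $ag+\sigma$ and the second at time $\sigma$. They are then in the same volatility state. To reach the times $(g,g)$, they must run for the further durations $(1-a)g-\sigma$ and $g-\sigma$. To reach the times $((1+a)g,(1-a)g)$, they must run for the same two durations in the opposite order. By the strong Markov property, the two continuations are conditionally independent and identically distributed. So for every Borel function $f\geq0$,
\begin{equation}\label{swap}
\begin{aligned}
&\bE_{v_1,v_2}\big[f\big(\ell^1_{(1+a)g}+\ell^2_{(1-a)g},\ V^1_{(1+a)g}+V^2_{(1-a)g}\big)\mathbf 1_E\big]\\
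&\qquad=\bE_{v_1,v_2}\big[f\big(\ell^1_g+\ell^2_g,\ V^1_g+V^2_g\big)\mathbf 1_E\big]
\ \leq\ \bE_{v_1+v_2}\big[f(\ell_g,V_g)\big],
\end{aligned}
\end{equation}
where the last expectation refers to \eqref{heston}.

Let $E_n$ be the event $E$ for the gap $g_n$ and for the two halves shifted by $(1+a)t_{n-1}$ and $(1-a)t_{n-1}$. The right side of \eqref{swap} depends only on $v_1+v_2$, so we can apply \eqref{swap} successively to the gaps $g_n,g_{n-1},\ldots,g_1$. This gives, for Borel $f\geq0$,
$$
\bE\big[f(\tilde\ell_{t_1},\ldots,\tilde\ell_{t_n})\mathbf 1_{E_1\cap\cdots\cap E_n}\big]\leq\bE f(\ell_{t_1},\ldots,\ell_{t_n}).
$$
Both data laws therefore dominate a common measure of mass $\bP(\bigcap_nE_n)$. Their distance is at most $1-\bP(\bigcap_nE_n)$.

We now bound $\bP(E_n^c)$. After any deterministic shifts of its two coordinates, $(V^1,V^2)$ is stationary and reversible with spectral gap $\kappa$. Let $P_h$ be its semigroup. The set $O=\{v_1>v_2\}$ has stationary probability $1/2$. For $f$ supported in $O$ we have $|\langle1,f\rangle|^2\leq\|f\|^2/2$, and so
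$$
0\leq\langle f,P_hf\rangle\leq e^{-\kappa h}\|f\|^2+(1-e^{-\kappa h})|\langle1,f\rangle|^2\leq\frac{1+e^{-\kappa h}}2\,\|f\|^2 .
$$
The pair thus lies in $O$ at all the times $0,h,\ldots,mh$ with probability at most $\frac12\big((1+e^{-\kappa h})/2\big)^m$. With $h=T/m$ and $m\to\infty$, this bound tends to $\frac12e^{-\kappa T/2}$. The same holds for $\{v_1<v_2\}$. Since the paths are continuous, $\bP(E_n^c)\leq e^{-\kappa(1-a)g_n/2}$, which proves the first assertion.

If the series converges, then $\bP(\bigcap_{n>m}E_n)>0$ for some $m$. Given $(V^1_{(1+a)t_m},V^2_{(1-a)t_m})$, this event is independent of $E_1\cap\cdots\cap E_m$. The latter event has positive conditional probability almost surely. Indeed the transition densities are strictly positive, and $E_n$ occurs whenever the two volatilities are in opposite orders at two fixed interior values of $u$. Hence $\bP(\bigcap_nE_n)>0$.
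\end{proof}

\subsection{The threshold for concave schemes}

Call a scheme \emph{concave} if its gaps are nondecreasing and unbounded, and $n_g$ is nondecreasing for large $g$. In other words, each large gap is used at least as often as the preceding one.

\begin{mytho}\label{threshold}
For a concave scheme, the following are equivalent.
\begin{enumerate}
\item[(i)] The scheme identifies the price law in $\calR$.
\item[(ii)] Every stationary Heston model and each of its twins have mutually singular data laws.
\item[(iii)] $\liminf_{n\to\infty}g_n/\log n=0$.
\end{enumerate}
\end{mytho}

\begin{proof}
Clearly (i) implies (ii). If (iii) fails, then $g_n\geq c\log n$ for some $c>0$ and all large $n$. Theorem \ref{twin} with $a=1/2$ and $\kappa>4/c$ then contradicts (ii).

Assume (iii). A bound $n_g\leq e^{Cg}$ for all $g$ would give $n\leq g_ne^{Cg_n}$, which contradicts (iii). So for each $\tau>0$ there are arbitrarily large $g$ with $n_g\geq e^{2\tau g}$. For such $g$ and for $g\leq k\leq2g$, we have
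$$
N_1(k)\geq n_k\geq n_g\geq e^{\tau k}.
$$
Each of these ranges contributes at least $1/2$ to the series in $(M_1)$, which therefore diverges. Theorem \ref{criterion}(c) gives (i).
\end{proof}

\noindent\textbf{Remark.} Take $g_n=\lceil(\log n)^\alpha\rceil$ for $n\geq2$, and $g_1=1$. For $0<\alpha<1$ the scheme is concave and identifies every model in $\calR$. For $\alpha=1$, Theorem \ref{twin} shows that it fails on every Heston model with $\kappa>2$, by taking $a$ small. For $\alpha>1$ it fails on every Heston model.

\section{Realized volatilities with fixed window and partition size}\label{sec:rv}

We now return to the observables of \cite{ART}, under the restriction of zero drift and no leverage. Let $X$ be a c\`adl\`ag Markov process satisfying (H2) and (H4). Let $V_t=v(X_t)$ with $0\leq v\in L^1(\psi)$, and let $R_t=\int_0^t\sqrt{V_s}\,dZ_s$, where the Brownian motion $Z$ is independent of $X$. The realized volatility over the window starting at $s$ is
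$$
Y_s=\frac1\eps\sum_{i=1}^J\big(R_{s+i\eps/J}-R_{s+(i-1)\eps/J}\big)^2 .
$$

\begin{mytho}\label{rv}
Fix any $\eps>0$ and $J\geq1$, and suppose that the scheme satisfies $(M_q)$ for every $q$. If two models as above have different laws of $(\int_0^tV_s\,ds)_{t\geq0}$, then their laws of $(Y_{t_n})_{n\geq0}$ are mutually singular.
\end{mytho}

\begin{proof}
For $c\geq0$, put $P^c_tf(x)=\bE_x[\exp(-c\int_0^tV_sds)f(X_t)]$. By reversibility these operators form a semigroup of self-adjoint contractions. They are positive semidefinite, since $P_t^c=(P_{t/2}^c)^2$. Let $G$ be an independent standard normal variable. Writing $e^{-cx^2}=\bE e^{i\sqrt{2c}\,Gx}$ and conditioning on $X$, we see that
$$
Q_cf(x):=\bE_x\big[\exp(-cR_{\eps/J}^2/\eps)\,f(X_{\eps/J})\big]
$$
is the average of $P^{cG^2/\eps}_{\eps/J}f(x)$ over $G$. So $Q_c$ is also a positive semidefinite contraction.

Fix $b_0,\ldots,b_q\geq0$. For real $z\geq\eps$, the Markov property gives
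$$
F(z):=\bE\exp\Big(-\sum_{j=0}^qb_jY_{jz}\Big)
=\big\langle1,\ Q_{b_0}^JP_{z-\eps}Q_{b_1}^J\cdots P_{z-\eps}Q_{b_q}^J1\big\rangle .
$$
By the spectral theorem, $F$ extends holomorphically to $\re z>\eps$, with $|F|\leq1$. The statistics $U_{s,k}=\exp(-\sum_jb_jY_{s+jk})$ have mean $F(k)$. They satisfy the variance bound of Proposition \ref{transfer}, by the argument used for Theorem \ref{consistency}. Hence \eqref{estimator} converges almost surely to $F(t)$ for each $t>2\eps$.

Suppose that the two laws of $(Y_{t_n})$ are not mutually singular. Then the two functions $F$ agree for $t>2\eps$. They agree for $t>\eps$ by analyticity, and at $t=\eps$ by continuity. So the two models give the same values to all the products $\langle1,Q_{b_0}^J\cdots Q_{b_q}^J1\rangle$.

We now take positive roots, as in \cite{HS}. For $\alpha>0$, the function $x^\alpha$ is a uniform limit on $[0,1]$ of polynomials without constant term. The $b_j$ may be repeated, so the equalities persist when each $Q_{b_j}^J$ is replaced by such a polynomial in $Q_{b_j}^J$. With $\alpha=1/J$, they persist when $Q_{b_j}^J$ is replaced by $Q_{b_j}$. Thus the consecutive squared returns at step $\eps/J$ have the same joint law in both models.

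Given $X$, these returns are independent and symmetric, so the signed returns also have the same joint law. Their characteristic functions are the products $\langle1,P_{\eps/J}^{b_0}\cdots P_{\eps/J}^{b_q}1\rangle$. Taking roots again replaces $\eps/J$ by $\eps/(mJ)$, for any integer $m\geq1$. The increments of $\int_0^tV_sds$ therefore have the same joint Laplace transforms on arbitrarily fine grids, and the two processes have the same law.
\end{proof}

\section{Conclusions}\label{sec:conc}

Within the class $\calR$, consistent estimation does not require observables which approximate the volatility, and the sampling frequency may tend to zero. For nondecreasing gaps, the exact requirement is M\"untz's condition on the lags which are observed exponentially often, at every exponential rate. For concave schemes it becomes $\liminf g_n/\log n=0$, and the whole nonparametric class is then identified by the same schemes as the one-factor and two-factor Heston models.

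These results concern what can be recovered in the limit. The estimators \eqref{estimator} need extremely large samples, and they are no substitute for parametric estimators when the Heston model is trusted.

Several questions remain open. For non-monotone gaps, our criterion is exact for the marginals, but for the whole price law we only have the necessary condition $(M_1)$ and the sufficient conditions $(M_q)$. For continuous prices, we have established the exact criterion only for concave schemes. Theorem \ref{rv} gives only a sufficient condition, and we do not know whether it holds under leverage. Non-reversible factors are not treated.

\appendix

\section{Stopped returns and Lemma \ref{stopped}}\label{app}

\begin{proof}
Write $\sigma=\sigma_1$ and $y=y_1$. Optional stopping of $e^{-rt}A_t$ at $\sigma\leq h$ gives the first bound in \eqref{stop1}.

We have $|\ell_s|\leq1$ for $s<\sigma$, and $x+\frac\beta2x^2\geq-\frac1{2\beta}$ for all real $x$. Hence
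\begin{equation}\label{lower}
\ell_s+\frac\beta2\,\Gamma_s\geq-2-\frac1{2\beta}\qquad\text{for }s\leq\sigma .
\end{equation}
The local supermartingale in (H3) is thus bounded below on $[0,\sigma]$. Fatou's lemma gives $\bE[y+\beta\Gamma_\sigma\mid\calG_0]\leq rh$. Together with \eqref{lower}, this shows that $\Gamma_\sigma$ and $y$ are integrable. Put $m=\bE[y\mid\calG_0]$. Since $r\leq r_h$, we get
$$
0\leq\bE[e^y-1-y\mid\calG_0]\leq hr_h-m,\qquad
\beta\,\bE[\Gamma_\sigma\mid\calG_0]\leq hr_h-m .
$$
There is an absolute constant $C_1$ such that $x^2e^{x^+/2}\leq C_1(e^x-1-x)$ for $x\geq-2$. If $y<-2$, then $\Delta\ell_\sigma\leq y+1<-1$, so $y^2\leq4(\Delta\ell_\sigma)^2\leq4\Gamma_\sigma$. With $C_2=C_1+4/\beta$, it follows that
$$
\bE\big[y^2e^{y^+/2}\mid\calG_0\big]\leq C_2(hr_h-m).
$$
Take $\eta=\min(1/4,1/C_2)$. Then
$$
\bE\big[y+\eta y^2e^{2\eta y^+}\mid\calG_0\big]\leq m+(hr_h-m)=hr_h ,
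$$
which is the second bound in \eqref{stop1}.

To prove \eqref{stop2}, fix a path and $0<\delta<1/4$. Since $\ell$ is c\`adl\`ag, there is a finite partition of $[0,T+1)$ into intervals $[u_{i-1},u_i)$ on each of which its oscillation is less than $\delta$. For small $h$, each cell $((n-1)h,nh]$ contains at most one of the $u_i$. If $\sigma_n<nh$, the cell must contain a point $u_i\leq\sigma_n$ with $|\Delta\ell_{u_i}|>1/2$. The omitted increment $\ell_{nh}-\ell_{\sigma_n}$ then has modulus less than $\delta$. So the maximum in \eqref{stop2} is at most $\delta$ times the number of jumps of modulus greater than $1/2$ in $[0,T]$. This number is finite and does not depend on $\delta$, which completes the proof.
\end{proof}

\end{document}
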